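# Single-commodity Robust Network Design on Hypercubes: The Exact Optimum for Unit Balances in Large Dimension

Claude

*Autonomous unpublished manuscript*

We consider the hypercube instances of the single-commodity Robust Network Design problem (RND), in which edges have unit cost and each scenario sends $r$ units of flow between two diagonally opposite nodes. For $r\ge 2$ and dimension $d\ge 3$, the optimum is known to equal the linear programming bound. The case $r=1$ is the hard one, and we ask for its exact optimum. We prove that it is $2^d-\lfloor 2^{d-1}/d\rfloor$ for all sufficiently large $d$. Some restriction on $d$ is needed, because the formula fails for $d=5$. The proof shows that, for all sufficiently large $n$, the $n$-dimensional hypercube can be partitioned into $\lfloor 2^n/(n+1)\rfloor$ diametral paths and at most one further shortest path. This also determines the isometric path cover and partition numbers of large hypercubes, and it answers a question of Ekim and Farley for large $n$. The construction has three phases. The first reserves a routing network in a small quotient of the cube, the second tiles almost all of the quotient, and the third uses the network to gather the uncovered nodes into new paths.

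## 1 Introduction

An RND instance consists of an undirected graph with edge costs and a finite list of scenarios, each assigning an integer supply or demand to every node. We look for integer edge capacities of minimum cost under which each scenario, taken alone, has a feasible flow.

Let $\mathscr H_d$ be the hypercube on $\mathbb F_2^d$, and call $x$ and $x+\mathbf 1$ *opposite*. The instance $\mathscr H_d^r$ has unit costs and one scenario for each pair of opposite nodes, with balances $r$ and $-r$ on that pair. Álvarez-Miranda, Cacchiani, Lodi, Parriani and Schmidt [2] show that its fractional optimum is $r2^{d-1}$, and that an integer solution attains this value if $r\ge2$ and $d\ge3$. For $r=1$, the integrality gap tends to 2 and the instances are difficult for integer programming solvers [1]. This leaves a natural question: what is the optimum of $\mathscr H_d^1$?

**Contribution of the paper.** We prove that there is a constant $d_0$ such that
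$$\operatorname{opt}(\mathscr H_d^1)=2^d-\left\lfloor 2^{d-1}/d\right\rfloor\qquad\text{for all } d\ge d_0. \tag{1}$$
Together with [2], this gives the optimum for every $r\ge1$ in large dimension.

The main work is a packing theorem. A *diametral path* is a shortest path between opposite nodes. We show that for $n\ge d_0-1$ the cube $\mathscr H_n$ contains $\lfloor 2^n/(n+1)\rfloor$ node-disjoint diametral paths such that the remaining nodes, if any, form one shortest path. If $n+1$ is moreover prime, only one of the $2^n$ nodes remains. The constant $d_0$ given by the proof is very large, and we do not compute it.

**Organization of the paper.** Section 2 discusses earlier work. Section 3 turns (1) into a cycle packing problem and introduces the tools. Section 4 describes the three phases of the construction, and Section 5 derives the results. Section 6 concludes. One auxiliary lemma is proven in the Appendix.

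## 2 Related Literature

RND was introduced by Buchheim, Liers and Sanità [5], and the hypercube instances come from [1]. To our knowledge, the exact value of $\operatorname{opt}(\mathscr H_d^1)$ for general $d$ has not been considered. The lower bound in (1) is a simple count of components, for which we claim no novelty.

The packing problem behind the upper bound has its own history. Ramras [12] partitions $\mathscr H_n$ into diametral paths when $n+1$ is a power of two. Fitzpatrick, Nowakowski, Holton and Caines [7] study the *isometric path cover number*, the least number of shortest paths that cover all nodes, and determine it for the same dimensions. The partition version is discussed by Manuel [11]. Recently, Ekim and Farley [6] found that the counting bound on the number of disjoint diametral paths is attained for $n\le 6$, except for $n=4$. They ask whether it is attained for all other $n$.

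An asymptotic answer follows from coding theory. The linear map that sends the $i$-th unit vector to the sum of the first $i$ unit vectors turns Hamming balls of radius one into diametral paths. The codes of Kabatyanskii and Panchenko [10] therefore give $(1-o(1))2^n/(n+1)$ disjoint paths. Codes cannot give the exact answer. For even $n$ they have at most $2^n/(n+2)$ words [9], so they leave at least $2^n/(n+2)$ nodes uncovered, whereas we leave at most $n$. Gruslys and Letzter [8] obtain a polynomial remainder when packing copies of a fixed graph, but our paths grow with the dimension.

We borrow several ideas. Periodic packings appear in [12], and merging cycles along 4-cycles is standard for Gray codes (see, e.g., [4]). Reserving a structure in advance to deal with leftover nodes is the principle of the absorbing method [13]. Our reserved structure simulates the rearrangeable network of Beneš [3].

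## 3 Rainbow Cycles

### 3.1 From capacities to cycles

Let $d\ge3$. The *folded cube* $\Phi$ has node set $\mathbb F_2^d/\langle\mathbf 1\rangle$. We write $e_1,\dots,e_d$ for the images of the unit vectors, and join $x$ to $x+e_a$ by an edge with *label* $a$. A *rainbow cycle* is a closed walk that uses each label exactly once. It has $d$ distinct nodes, as no proper nonempty subset of the $e_a$ sums to zero.

The edges with labels $1,\dots,d-1$ form a copy of $\mathscr H_{d-1}$. Deleting the edge with label $d$ turns a rainbow cycle into a diametral path of this copy, and every diametral path arises in this way.

**Lemma 1.** *We have $\operatorname{opt}(\mathscr H_d^1)\ge 2^d-\lfloor 2^{d-1}/d\rfloor$. If $\Phi$ contains $\nu\ge1$ disjoint rainbow cycles, then $\operatorname{opt}(\mathscr H_d^1)\le 2^d-\nu$.*

*Proof.* Integer capacities are feasible exactly if every component of their support is closed under taking opposites. In such a component, take a shortest path among those joining two opposite nodes, and let $L\ge d$ be its length. No two of its first $L$ nodes are opposite, so the component has at least $2L$ nodes. Hence there are at most $\lfloor 2^{d-1}/d\rfloor$ components, which gives the lower bound.

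The preimage of a rainbow cycle in $\mathscr H_d$ is connected and closed under taking opposites. Start with $\nu$ such sets. While some node is uncovered, choose one that is adjacent to a set and add it to that set together with its opposite. Finally, install one unit of capacity on a spanning tree of each set. □

### 3.2 A small quotient

From now on $d$ is sufficiently large, and all implicit constants are absolute. We need a Gray code that uses its directions at a steady rate.

**Lemma 2.** *Let $k\ge2$ be a power of two. There are a Hamiltonian cycle of $\mathscr H_k$ and numbers $f_c\ge k^{-2}$ with sum 1 such that, among any $n$ consecutive steps around the cycle, the number in direction $c$ differs from $f_cn$ by at most $2\log_2k$.*

The proof is in the Appendix. Choose an integer $h$ and a power of two $k$ with
$$\sqrt d\le w:=2^h<2\sqrt d,\qquad 5\log_2d\le k<10\log_2d,$$
and put $\ell=d/w$. Thus $h,k=\Theta(\log d)$ and $w,\ell=\Theta(\sqrt d)$.

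The *base graph* $Q$ is the hypercube on $\mathbb F_2^{h+k}$, with unit vectors $g_c$. An edge $\{v,v+g_c\}$ has *color* $c$. If $d$ is odd, we add edges of one further color $*$, where $g_*=g_2+g_h$. Colors $1,2$ are *inner*, colors $3,\dots,h$ are *side* colors, and colors $h+1,\dots,h+k$ are *axial*.

We order the values of the axial coordinates along the cycle of Lemma 2, starting at zero. A node is then written $(i,x)$, with *position* $0\le i<2^k$ and *lane* $x\in\mathbb F_2^h$. *Step* $i$ leads from position $i$ to $i+1$. The side coordinates of a node form its *address*, which we identify with the lane having these side coordinates and inner coordinates zero. The four nodes with a given position and address form a 4-cycle, called a *cell*.

Let $F=\{3,\dots,500\}$, and let $\|z\|$ be the number of ones of the address $z$ outside $F$. We distinguish four kinds of addresses.

| Kind | Condition | Number |
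|---|---|---|
| reserved | $\lVert z\rVert\le1$ | $O(h)$ |
| spare | $3\le\lVert z\rVert\le7$ and $z_4=0$ | $\sigma=\Theta(h^7)$ |
| anchor | $2\le\lVert z\rVert\le8$, not spare | $\alpha=\Theta(h^8)$ |
| plain | $\lVert z\rVert\ge9$ | $\beta=w/4-\Theta(h^8)$ |

Set $\bar m_c=(4\beta+2\alpha)f_c\ell$ for axial $c$, set $\bar m_1=2\alpha\ell$, and set $\bar m_c=0$ for the remaining colors other than $4$ and $*$. For $c\ne4,*$, choose an integer
$$m_c=\bar m_c+\ell h^2+O(1). \tag{2}$$
We take all these integers even, except that $m_2$ and $m_h$ are odd if $d$ is odd. In that case we also put $m_*=1$. Finally, we define $m_4$ by $\sum_c m_c=d$. Then $m_4$ is even and $m_4=4\sigma\ell+O(\ell h^3)$.

A cycle of $Q$ is *admissible* if it has exactly $m_c$ edges of each color $c$. Since the steps of a cycle sum to zero, we have:

**(P)** In a cycle with exactly $d \bmod 2$ edges of color $*$, the number of edges of each color $c$ is congruent to $m_c$ modulo 2.

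Assign a color to each of the $d$ labels, using color $c$ exactly $m_c$ times. Label $d$ receives color $h$ if $d$ is even and color $*$ if $d$ is odd. Because $\sum_c m_cg_c=0$, sending $e_a$ to the vector of its color defines a surjective linear map $\pi:\Phi\to Q$.

The kernel $K$ of $\pi$ has $2^{d-1-h-k}$ elements. It is spanned by the sums $e_a+e_{a'}$ in which $a$ and $a'$ have the same color. Indeed, an element of $K$ can be written as a sum of generators that avoids the label of color $*$, and in such a sum every color occurs an even number of times.

A *labeling* of an admissible cycle is a color-preserving bijection from its edges to the labels. Following these labels in $\Phi$, from any node above the starting node, gives a rainbow cycle, called a *lift*. The lifts are the translates of one another by $K$, and they partition the preimage of the admissible cycle.

### 3.3 Corners and switches

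A *corner* is a path $(v_1,v,v_2)$ in $Q$ without color $*$. Its *center* is $v$, and the *parent* of $v$ is $v_1+v+v_2$.

Suppose that we have disjoint labeled admissible cycles, called *tiles*, and node-disjoint corners, each contained in a tile. Consider all lifts of the tiles. For a center $v$ and $x\in\pi^{-1}(v)$, put
$$\phi_v(x)=x+e_a+e_b,$$
where $a,b$ are the labels at $x$ on the cycle through $x$. This is a translation onto the fiber over the parent of $v$. To *flip* at $x$ is to replace $x$ by $\phi_v(x)$ in its cycle. A flip exchanges two consecutive labels, so the cycle stays rainbow.

A corner can serve as a *switch of type* $\kappa=e_a+e_{a'}$ if one of its edges has label $a$, while the edge of its tile with label $a'$ has the same color and lies on no corner.

**Lemma 3.** *Designate at most one switch in each tile. For each switch, with center $v$ and type $\kappa$, choose $S_v\subseteq\pi^{-1}(v)$ with $S_v+\kappa=S_v$. The preimages of the tiles can be repartitioned into rainbow cycles, each projecting onto its tile, so that $\phi_v(x)$ changes by $\kappa$ for $x\in S_v$ and no other value of any map $\phi$ changes. In particular, all these maps remain bijections.*

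*Proof.* For $x\in S_v$, use the lift through $x$ of the labeling in which $a$ and $a'$ are exchanged. In any given fiber, the new lift visits either the same node as the old one or that node plus $\kappa$. Which case occurs does not depend on $x$. As $S_v+\kappa=S_v$, the new lifts partition the same set as the old ones. The only corner edge whose label changes is the one at $v$. □

A *line* is a sequence of distinct nodes $v_0,\dots,v_n$ in which $v_0$ lies on no tile and each $v_{i+1}$ is a center with parent $v_i$. Lines transport uncovered nodes of $\Phi$, which we call *holes*.

**Lemma 4.** *Consider pairwise disjoint lines. On each of them put $H_0=\pi^{-1}(v_0)$, successively choose $U_i\subseteq H_i$, and put $H_{i+1}=\phi_{v_{i+1}}^{-1}(H_i\setminus U_i)$, ending with $U_n=H_n$. After flipping at all nodes of $H_1,\dots,H_n$ on every line, the cycles are disjoint and rainbow. The holes over $v_i$ are exactly $U_i$, and no other fiber changes its set of holes.*

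*Proof.* The flips do not interfere, since the corners are disjoint. Over $v_i$, the set $H_i$ is vacated (or is uncovered from the start if $i=0$), and each node of $H_i\setminus U_i$ is entered exactly once. □

## 4 Construction

Let $\rho\in\{1,\dots,d\}$ satisfy $\rho\equiv2^{h+k-1}\pmod d$. Then $Q$ has $Nd+2\rho$ nodes for an even integer $N$. We shall cover all but $2\rho$ of them by tiles. The lifts of the tiles leave $2\rho|K|$ holes, which we then move along lines until they form new rainbow cycles.

### 4.1 Wiring Phase

The new cycles will be lifts of admissible cycles called *targets*. Targets are not among the tiles, and they overlap them.

**Lemma 5.** *For each position $s\le 2^k-d$ there is an admissible cycle within positions $s,\dots,s+d/2$ with the following properties.*

1. *Deleting one "closing" edge, which has the color of label $d$, leaves a path that begins $(s,0),(s+1,0),(s+2,0),(s+2,g_1)$. It ends with an axial edge into $(s,g_h)$, followed for odd $d$ by $(s,g_h+g_2)$.*
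2. *Every address on it is $0$, a unit vector, or $g_4+g_h$, and it has at most four nodes in each position.*
3. *No two consecutive edges are inner. Each cell contains at most two of its nodes, and two such nodes differ by $g_1$ or $g_2$.*

*Proof.* Let $L=\lfloor(2\beta+\alpha)\ell\rfloor=(1/2-o(1))d$. Take the lanes $0$ and $g_h$ from position $s$ to $s+L$ and join them at both ends. For odd $d$, replace the edge at the left end by the path $(s,g_h),(s,g_h+g_2),(s,0)$.

By Lemma 2, (2) and (P), this cycle lacks a positive even number of edges of every color other than $*$. The deficit is $\Theta(\ell h^8)$ for color 1, $\Theta(\ell h^7)$ for color 4, and $O(\ell h^2)$ for the others.

A *bump* of color $c$ replaces an edge $uv$ by the path $u,u+g_c,v+g_c,v$. It raises the count of color $c$ by two and changes no other count. At a *site* $i$ we may apply one of three operations to the edge $(i,0)(i+1,0)$:

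- (a) a bump of a color in $\{1,\dots,h-1\}$;
- (b) a bump of color 4, then a bump of color $h$ on the new axial edge;
- (c) a bump of color 4, then a bump of color 1 on the new axial edge, then a bump on $(i+1,g_4)(i+1,g_4+g_1)$ with the color of step $i+1$.

We use sites in $[s+2,s+L-3]$ that are at least four apart. First apply (a) with color 1 at $s+2$. Then remove the axial deficits by (c), and the deficit of color $h$ by (b). This adds only $O(\ell h^3)$ edges of colors 1 and 4, so all remaining deficits can be removed by (a).

We need $O(\ell h^8)$ sites, while each axial color occurs in $\Omega(d/h^2)$ of the $L$ steps. The sites can therefore be chosen greedily. Properties 1–3 can be read off from the operations. □

For $0\le\tau\le30d^3$, let $T_\tau$ be such a target with $s=(2d+1)\tau$, viewed as a path. We join each target to the next one as follows. From its last node, take an edge of color 3 and run along the lane to position $s+2d$. Then take edges of colors $3$, $h$ and, for odd $d$, $2$. One more axial edge reaches the next target.

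The result is a path $\lambda_1,\lambda_2,\dots$ without color $*$, whose nodes we call *stations*. It satisfies property 3 of Lemma 5. There are at most five stations in each position, and their addresses are reserved and have at most two ones. The *parity* of a station, meaning that of its coordinate sum, alternates along the path. The first node of $T_\tau$ has the parity of $\tau$.

A target is *active* if $4d+1$ divides $\tau$, and *idle* otherwise. Fix any $\rho$ active targets, including $T_0$, and call their third and fourth nodes *sources*. The choice will be specified in Section 5.

Every station $v=\lambda_j$ with $j\ge5$ that is not a source receives three *private* colors $p,q,r\in F$. We require that these coordinates vanish on all stations within six positions of $v$, and that they are not private colors of another such station. At most $65\cdot5$ colors are excluded, so a greedy choice works.

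Let $v'=\lambda_{j-1}$ and $v''=\lambda_{j-2}$, and abbreviate $v+g_p+g_q$ by $v_{pq}$, and so on. The *wire* of $v$ consists of the four corners
$$(v_p,\;v,\;v_q),\qquad(v'_{pq},\;v_{pq},\;v_{pqr}),\qquad(v''_{pqr},\;v'_{pqr},\;v'_{qr}),\qquad(v''_q,\;v''_{qr},\;v''_r). \tag{3}$$
The parent of each center is the next center, and the parent of the last one is $v''$.

A *domino* is a pair of adjacent nodes. A *hexagon* on a corner is the 6-cycle formed by the corner, a disjoint translate of it by $g_1$ or $g_2$, and the two *rungs* that join their ends. Its node set consists of three dominoes of an inner color.

**Lemma 6.** *The corners (3) can be extended to pairwise disjoint hexagons that avoid the sources. Call a cell* used *if it meets a hexagon or a source. Then:*

1. *Every used cell is reserved. It splits into two parallel dominoes, each of which belongs to a hexagon, is a pair of sources, or is* free*, that is, meets neither.*
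2. *Each position has $O(1)$ used cells, and there are side colors $c\in F$ and $c'\notin F$ whose coordinates vanish on all of them.*

*Proof.* The twelve nodes in (3) are distinct, and nodes with different subscripts lie in different cells. The nodes $v_q$ and $v''_q$ also lie in different cells, since $vv'$ and $v'v''$ are not both inner. Hence the first corner shares no cell with the other three.

A wire stays within two positions of its station. By the choice of private colors, $v$ is therefore the only node of its wire whose cell can meet another wire or a source.

Translate the last three corners by an inner color that occurs on neither $vv'$ nor $v'v''$. Their nine nodes agree in that coordinate, so the three hexagons are disjoint. Translate the first corner by an inner color in which $v$ agrees with the other station of its cell, if there is one. Two stations in one cell then give disjoint parallel dominoes. The cell of a pair of sources contains no other station. This proves disjointness.

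Property 1 follows because private colors lie in $F$ and disjoint dominoes in a cell are parallel. The address of a used cell is that of a station in the same position, plus some private colors of a station at most two positions away. At most $5\cdot2+25\cdot3$ coordinates are involved, which gives property 2. □

The sources and centers now form $2\rho$ disjoint lines. Each starts at a source and visits every second station from there on. It ends at the first or second node of the next target that has sources, or at the end of the path of stations.

### 4.2 Tiling Phase

Let two disjoint cycles contain edges $e$ and $e+g_c$, respectively. To *glue* them in direction $c$ is to replace these edges by the two edges of color $c$ that join their ends. The result is a single cycle. We treat a domino as a cycle of length two, so that gluing a domino to a cycle is a bump.

**Lemma 7.** *The nodes of $Q$ other than the sources can be partitioned into admissible cycles, each lying within $\ell+O(1)$ consecutive positions. For every hexagon, one of these cycles contains all its edges except one rung.*

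*Proof.* We first build $N$ cycles of length $d$ and then correct their color counts.

*Blocks.* Choose one rung of each hexagon as its *handle*. Allot the six nodes of the hexagon to the position of the handle, and allot every other non-source node to its own position. The number $A_i$ of nodes allotted to positions below $i$ is even. Moreover, $A_j-A_i=w(j-i)+O(1)$ for $0\le j-i\le d$, since the error comes only from hexagons near the two ends and from at most one pair of sources.

For $0\le t\le N$, let $i_t\le2^k$ be the largest index with $A_{i_t}\le td$. *Block* $t\ge1$ consists of the positions $i_{t-1},\dots,i_t-1$ and owns the nodes allotted to them. It has $\ell+O(1)$ positions.

*Ladders and chains.* In each block, cover every plain address by two *ladders*. A ladder is the cycle formed by two lanes $x,x+g_1$ and the edges of color 1 at both ends.

Cover every anchor address by one *chain*. It is obtained by gluing, for each step $i$ inside the block, the cells at $i$ and $i+1$ along their edges of color 2 with first coordinate $i\bmod2$. A chain contains both color-1 edges of each of its cells and two axial edges at each step.

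*Exact sizes.* Fix an address $z^*$ with $\|z^*\|=8$ and $z^*_h=0$. If $td$ is odd, put $i=i_t$ and form the two triangles
$$\{u,\;u+g_2,\;u+g_h\},\qquad u=(i,z^*)\ \text{ and }\ u=(i,z^*+g_1).$$
They occupy the first cell of one chain and the first domino of one ladder of block $t+1$. Shorten that chain and that ladder by one position. Glue the triangle with first coordinate $(i-1)\bmod2$ to the last cell of the $z^*$-chain of block $t$, along edges of color 2. In the same way, glue the other triangle to the new first cell of the $z^*$-chain of block $t+1$. Since $N$ is even, every block receives exactly $d\bmod2$ edges of color $*$.

For $0<t<N$, the difference between $td$ and the number of nodes now owned by the first $t$ blocks is even and lies between $-2$ and $w+O(1)$. Moving the boundary between two consecutive ladders in the same lanes by one position transfers two nodes. There are at least $2\beta-1=(1/2-o(1))w$ such boundaries unaffected by the triangles. Moving each by at most two positions, we arrange that every block owns exactly $d$ nodes.

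*Merging.* Fix a block, and choose distinct even steps $i(2),\dots,i(h)$ in its middle third. Glue the two ladders of each plain address in direction 2 at step $i(2)$.

The plain and anchor addresses induce a connected subgraph of the address cube: from any of them, set $z_4=1$ and then change the remaining zeros to ones. Take a spanning tree of this subgraph. For each tree edge $\{z,z+g_c\}$, glue along the axial edges at step $i(c)$ in lanes $z$ and $z+g_c$. These edges are present because $i(c)$ is even, and none is used twice. We obtain one cycle through all plain and anchor nodes of the block.

*Spare cells.* Split each spare cell into its two dominoes of color 1. Glue both in direction 4 to the neighboring anchor cell.

*Reserved cells.* Order the side colors outside $F$ cyclically. If $\|z\|=1$ and the one outside $F$ is in coordinate $j$, assign to $z$ the anchor $z+g_{j^+}$, where $j^+$ is the successor of $j$. These anchors are distinct, and no spare cell has been glued to them.

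Call a reserved cell *remote* if it is used or its address has $\|z\|=0$. With $c,c'$ as in Lemma 6, its *adapter* is the cell in the same position with address $z+g_{c'}$ if $\|z\|=0$, and with address $z+g_c$ otherwise. The adapters are distinct, reserved and not remote.

A reserved cell that is not remote can be attached to its anchor in two ways:

- Glue both of its color-1 dominoes to the anchor. Then both of its color-1 edges lie on the cycle.
- Glue one of these dominoes to the anchor, and glue the other to the first in direction 2. Then both of its color-2 edges lie on the cycle.

Split each unused remote cell into two free dominoes. Attach all reserved cells that are not remote, choosing for each adapter the way that provides edges parallel to the two dominoes of its remote cell. Then glue each free domino to its adapter, and do the same with each hexagon along its handle. The $d$ nodes of the block now form one cycle.

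*Color counts.* By Lemma 2, the ladders and chains have $(4\beta+2\alpha)f_c\ell+O(wh)$ edges of each axial color $c$. The chains have $2\alpha\ell+O(\alpha)$ edges of color 1. The spare dominoes change only the count of color 4. All other contributions total $O(w+\ell h)$. Thus each color $c\ne4,*$ occurs $\bar m_c+O(\ell h)$ times. By (2) and (P), it has a positive even deficit of size $O(\ell h^2)$.

Each of the following moves adds two edges of color $c$, removes two edges of color 4, and changes no other count.

- For $c\notin\{1,4,*\}$, take two spare dominoes $D$ and $D+g_c$. Detach the second from its anchor and glue it to $D$.
- For $c=1$, take two spare dominoes in the same lanes at positions $i$ and $i+1$, where $i$ is none of $i(2),\dots,i(h)$. Detach both and split their union into two axial dominoes. One of these, translated by $g_4$, is an edge of the chain. Glue it there, and glue the other one to it in direction 1.

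For each color there are $\Omega(\ell h^5)$ candidate pairs of dominoes, because $\sigma f_c=\Omega(h^5)$ for axial $c$, and each side color other than 4 joins $\Omega(h^6)$ pairs of spare addresses. A domino lies in at most two candidate pairs for a given color, and we need only $O(\ell h^3)$ moves in total. So we can choose them greedily on disjoint pairs. All counts other than that of color 4 are then correct, and so is that one, since the length is $d$. □

These cycles are our tiles. Each contains $O(\ell)$ corner edges, by Lemma 6.

### 4.3 Routing Phase

We use the following form of the theorem of Beneš [3]. *If $\kappa_1,\dots,\kappa_n$ is a basis of a vector space over $\mathbb F_2$, then every permutation of the space is a composition of $2n-1$ maps, the $i$-th of which exchanges some of the pairs $\{x,x+\kappa_{\min(i,2n-i)}\}$ and fixes all other points.*

For each active target $T$, fix a labeling in which the closing edge has label $d$, and fix one lift $x^T_1,\dots,x^T_d$, numbered along $T$. Put $\omega=\lfloor|K|/d^2\rfloor$, and note that $\omega\ge d$.

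**Lemma 8.** *There are labelings of the tiles, designated switches, and sets $X_T\subseteq K$ of size $\omega$ with the following property. Suppose that holes are left only at stations of active targets, and that a line reaches the active target $T$ with $R$ holes, or starts in $T$ with $R=|K|$ holes. For each $j$ such that the $j$-th node of $T$ is on this line, choose $X_j\subseteq X_T$, with $\sum_j|X_j|\le R$. Then we can leave exactly the holes $x_j^T+X_j$ at these nodes. Only the switches of this line between the previous active target and $T$ have to be set.*

*Proof.* Choose a basis $\kappa_1,\dots,\kappa_n$ of $K$ consisting of sums of two generators of the same color. Between two consecutive active targets there are $4d$ idle targets and two lines, one for each parity. Since $n<d$, we can give $2n-1$ of these idle targets to each line.

In the $i$-th idle target of a line we install a switch of type $\kappa_{\min(i,2n-i)}=e_a+e_{a'}$. The target has an edge $\lambda_{j-1}\lambda_j$ with the color of $a$. By (3), this color occurs in the wires of both $\lambda_j$ and $\lambda_{j+1}$, one of which is on the line. Give label $a$ to that corner edge, and give label $a'$ to its translate in the hexagon. The translate is on the same tile and on no corner. Different targets are more than $d$ positions apart, so no tile receives two switches.

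The holes pass from one active target to the next by a composition of maps $\phi_v^{-1}$. By Lemma 3, these are translations, combined at the switches with arbitrary exchanges of pairs. Conjugation by a translation preserves the type of an exchange. The theorem of Beneš therefore lets the holes arrive as any prescribed subset of the fiber of the right size.

Inside an active target $T$ there are no switches, so the maps are translations. Let $\xi_j$ be the image of $x_j^T$ under the maps $\phi$ that lead back to the first station of its line in $T$. A hole that enters at $\xi_j+\kappa$ thus reaches $x_j^T+\kappa$.

We label the wires of $T$ in order, so that the $\xi_j$ of each line are distinct. In each wire, first give the last three corners any labels of the right colors that are still unused in their tiles. A tile has only $O(\ell)$ corner edges, so by (2) there remain at least $(\ell h^2/2)^2>d$ choices for the two labels of the first corner. These have distinct sums, and one of them makes $\xi_j$ different from all earlier values. After treating all active targets, complete the labelings of the tiles arbitrarily.

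Choose $X_T$ greedily so that the sets $\xi_j+X_T$ of each line are pairwise disjoint. Each chosen element excludes at most $d^2$ elements of $K$, so we reach size $\omega$. It now suffices to let the holes arrive in a set that contains $\bigcup_j(\xi_j+X_j)$. If the line starts in $T$, this holds automatically. □

## 5 Optimum Solutions

It remains to choose the sources and to decide how many holes to leave at each target.

**Theorem 9.** *There is a constant $d_0$ such that, for $d\ge d_0$, the nodes of $\Phi$ can be partitioned into $\lfloor2^{d-1}/d\rfloor$ rainbow cycles and one possibly empty path whose labels are distinct and different from $d$.*

*Proof.* Group the active targets into consecutive pairs $(T,T')$, beginning with $T_0$. The first node of $T$ is even and that of $T'$ is odd. Hence a pair has $d$ stations of each parity.

To give a target *weight* $\mu\le\omega$ is to fix a set $X\subseteq X_T$ of size $\mu$ and to leave the holes $x_j^T+X$ for all $j$. These holes form $\mu$ disjoint rainbow cycles.

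We process the pairs in order. Between pairs, the two current lines carry the same number $R$ of holes. Initially there are no current lines and $R=0$.

1. If $R\ge d$, give both targets weight $\mu=\min(\omega,\lfloor R/d\rfloor)$. Then $R$ decreases by $\mu d$.
2. If $R<d$ and fewer than $\rho$ pairs of sources have been placed, place one in $T$ and give both targets weight $R$. The first two nodes of $T$ take all holes of the old lines, which end there. The other $2d-2$ stations take $R(d-1)$ holes from each new line. The new value of $R$ is $|K|-R(d-1)$.
3. Otherwise, list the stations of $T$ followed by those of $T'$. The first $2R$ of them include $R$ of each parity. Leave one hole at each of these, using a single translate of the fixed lift in each target, and stop.

For each pair of sources, case 1 occurs at most $2d+1$ times, because $\omega d\ge|K|/(2d)$. So we use at most $3d^2$ pairs of targets, and this many are available. The sequence of cases depends only on $d$, $\rho$ and $|K|$. We can therefore compute it first and run the three phases with the resulting sources.

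By Lemma 8, all the prescribed holes can be left. By Lemma 4, all other nodes of $\Phi$ are covered by disjoint rainbow cycles. The holes from cases 1 and 2 form rainbow cycles. Those from case 3 form at most one rainbow cycle and an initial part of a lift with fewer than $d$ nodes. This part avoids the closing edge, which has label $d$. Counting nodes gives the number of cycles. □

**Theorem 10.** *For $d\ge d_0$, the optimum of $\mathscr H_d^1$ is $2^d-\lfloor2^{d-1}/d\rfloor$. Its integrality gap is $2-2^{1-d}\lfloor2^{d-1}/d\rfloor$.*

*Proof.* The optimum follows from Lemma 1 and Theorem 9. The fractional optimum is $2^{d-1}$ by [2, Lemma 7]. □

**Corollary 11.** *For $n\ge d_0-1$, the maximum number of node-disjoint diametral paths in $\mathscr H_n$ is $\lfloor2^n/(n+1)\rfloor$. The minimum number of shortest paths that cover its nodes, and the minimum number that partition them, both equal $\lceil2^n/(n+1)\rceil$.*

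*Proof.* Apply Theorem 9 with $d=n+1$ and delete the edges with label $d$. The resulting paths attain all three values. These are best possible, since a diametral path has $n+1$ nodes and no shortest path has more. □

Formula (1) does not hold for $d=5$, where it gives 29. A solution of that cost would have three components, each with 10 or 12 nodes. The length $L$ in the proof of Lemma 1 is odd, so it would be 5 in each component. This would give three disjoint diametral paths in $\mathscr H_4$. By the exhaustive search reported in [6], the maximum is two. Lemma 1 then gives $\operatorname{opt}(\mathscr H_5^1)=30$.

## 6 Conclusions and Future Research

In all sufficiently large dimensions, the hypercube instances with unit balances have a closed-form optimum, and counting components certifies it. The same construction gives optimum packings of diametral paths and optimum covers and partitions by shortest paths in large hypercubes.

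Our proof says nothing about the dimensions that a solver can reach. It remains open whether $d=5$ is the only exception to (1). By Lemma 1, this would follow from a positive answer to the question of Ekim and Farley for the finitely many dimensions that we have not covered.

## Appendix

### Proof of Lemma 2

We iterate the standard construction of a Hamiltonian cycle in a product of two directed cycles [14]. Throughout, consecutive steps may go around the cycle more than once.

For $k=2$, take the 4-cycle with $f_1=f_2=1/2$. Suppose that the cycle for $k$ is given, and let $M=2^k$. View $\mathscr H_{2k}$ as a product of two copies of $\mathscr H_k$. Let the letters $A$ and $B$ mean one forward step along the given cycle in the first and in the second copy, respectively. Follow the word $(AB)^{M/2-1}AA$ repeatedly. It has length $M$ and contains $u=M/2+1$ letters $A$, where $u$ is odd.

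After $t$ steps, the two positions sum to $t$ modulo $M$. Hence the time between two visits to a node has the form $jM$. In this time the first position advances by $ju$ and the second by $j(M-u)$. Both are zero modulo $M$ exactly if $M$ divides $j$. The walk is therefore a cycle of length $M^2$, so it is Hamiltonian.

In a prefix of length $t$, the number of letters $A$ differs from $tu/M$ by less than 1. In any $n$ consecutive letters, the numbers of $A$ and $B$ thus differ from $nu/M$ and $n(1-u/M)$ by less than 2. Multiply the old frequencies by $u/M$ in the first copy and by $1-u/M$ in the second. Both factors are at least $1/4$, so the new frequencies are at least $(2k)^{-2}$, and their sum is 1. The error grows by at most 2, to at most $2\log_2(2k)$. □
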